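# A Square-Root Law for a Car with Identical Off-Hooked Trailers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kinematic model of a car with $n\ge2$ identical off-hooked trailers at the equilibrium where all bodies are aligned. Every hitch lies at a distance $d>0$ behind one axle and $\ell>0$ ahead of the next. If $d=\ell$, the degree of nonholonomy $r$ at this equilibrium is $n+2$, as for on-axle hitching. For every $d\ne\ell$, we prove that $2\sqrt{n+1}\le r\le\sqrt{6(n+1)}$. If $d/\ell$ is not an algebraic unit, in particular if it is rational and different from 1, then $r=\lceil2\sqrt{n+1}\,\rceil$, and we obtain all the weights and the nilpotent approximation. The lengths enter this approximation only through the equations of highest weight, and they drop out when $n+1=\lfloor r^2/4\rfloor$. The condition $d\neq\ell$ alone does not give the exact formula for $r$: with eight trailers, it fails when $d/\ell+\ell/d=1+\sqrt3$.

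## I. INTRODUCTION

Local steering and stabilization of a nonholonomic system are governed by its nilpotent approximation at the target point [1]. The largest weight of this approximation is the degree of nonholonomy $r$. It gives the length of the Lie brackets that a controller has to generate, and correcting an error of size $\varepsilon$ may require a maneuver of length of order $\varepsilon^{1/r}$.

These data are known for a car with $n$ trailers hitched at the axle midpoints. That model can be converted to the chained form [2]. Its degree of nonholonomy, computed at every configuration in [3], equals $n+2$ when the bodies are aligned.

For off-hooked trailers, controllability was studied in [4], and the linearized cascade in [5]. The nilpotent approximation for two trailers was considered in [6]. In [7], Zuyev and Grushkovskaya computed it at the aligned equilibrium for arbitrary lengths. They obtained the weights $(1,1,2,3,4)$ and stabilized the approximate system by oscillating feedback. The same five-dimensional model is known as the three-link snake, whose local invariants were recently computed in [8].

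The weights $(1,1,2,3,4)$ are those of a chained system, and the frame used in [7] consists of $f_1$ and the brackets $\mathrm{ad}_{f_1}^mf_2$. This suggests that each further trailer raises $r$ by one. We ask how the sequence of weights actually continues and what the approximation becomes for $n$ trailers. We are not aware of an earlier answer for $n\ge3$.

We treat identical trailers, as in both simulations of [7], and obtain three results.

- The value $r=n+2$ persists for $d=\ell$, whereas $r$ is of order $\sqrt n$ for every other positive ratio (Theorem 1).
- If $d/\ell$ is not an algebraic unit, the weights are $1,1,2,3,4,4,5,5,6,6,6,7,7,7,\dots$ (Theorem 2). Recall that a number is an algebraic unit if both it and its reciprocal are roots of monic integer polynomials.
- Under the same assumption, the nilpotent approximation is a projection of one polynomial system that contains no parameters (Theorem 3).

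The proofs use the index of the trailer as a discrete time. Passing from one hitch to the next acts linearly on formal brackets, so the rank problem becomes an observability problem for a single linear operator.

## II. KINEMATIC MODEL OF A CAR WITH $n$ TRAILERS

Let $C_k$ and $\theta_k$ be the axle midpoint and the heading of body $k$, where $k=0$ is the car and $k=1,\dots,n$ are the trailers. We take $\ell$ as the unit of length and put
$$\rho=d/\ell>0,\qquad q=-\rho,\qquad p=1-q .$$
Define the points $H_k=(x_k,y_k)$ by
$$H_k=C_k+(\cos\theta_k,\sin\theta_k),\qquad H_{k+1}=C_k-\rho(\cos\theta_k,\sin\theta_k).$$
Thus $H_1,\dots,H_n$ are the hitches, while $H_0$ and $H_{n+1}$ are auxiliary points on the first and last bodies. Rolling without slipping gives, for $k=0,\dots,n$,
$$\dot\theta_k=-\dot x_k\sin\theta_k+\dot y_k\cos\theta_k,\quad x_{k+1}=x_k-p\cos\theta_k,\quad y_{k+1}=y_k-p\sin\theta_k. \tag{1}$$
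With $u=(\dot x_0,\dot y_0)$, we obtain the driftless system
$$\dot{\mathbf x}=u_1f_1(\mathbf x)+u_2f_2(\mathbf x),\qquad \mathbf x=(x_0,y_0,\theta_0,\dots,\theta_n)\in\mathbb R^{n+3}. \tag{2}$$
The inputs of [7] differ from $u$ by a rotation that is the identity at $\mathbf x=0$. This changes neither the weights nor the nilpotent approximation.

We use the convention $[f,g]=fg-gf$. Let $L^s(0)$ be the span at $\mathbf x=0$ of the brackets of $f_1,f_2$ of length at most $s$, and let $n_s=\dim L^s(0)$. The weight $w_i$ is the least $s$ with $n_s\ge i$, and $r=w_{n+3}$.

Let $\mathfrak L$ be the free real Lie algebra on $X,Y$. For $\xi\in\mathfrak L$, the field $f_\xi$ is obtained by substituting $f_1,f_2$ for $X,Y$. Denote by $\mathfrak L_{a,j}$ the span of the brackets with $a$ letters $X$ and $j$ letters $Y$. Their *length* is $a+j$ and their *$Y$-degree* is $j$. An element is *odd* if all its components have odd $Y$-degree. We write
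$$Y_m=\mathrm{ad}_X^mY,\qquad E_j=\mathrm{ad}_Y^{j-1}Y_1 .$$
Note that $\mathfrak L_{1,j}=\mathbb RE_j$ for $j\ge1$, and $\mathfrak L_{0,j}=0$ for $j\ge2$.

## III. CONSTRUCTION OF A TRANSFER OPERATOR

Consider the expressions $a(\theta)\partial+b(\theta)$, where $\partial=d/d\theta$, the function $a$ is scalar, and $b$ takes values in $\mathfrak L$. They form a Lie algebra with the bracket
$$[a_1\partial+b_1,a_2\partial+b_2]=(a_1a_2'-a_2a_1')\partial+a_1b_2'-a_2b_1'+[b_1,b_2].$$
Put $\nu=-\sin\theta\,X+\cos\theta\,Y$, and define a homomorphism $\Psi$ from $\mathfrak L$ to this algebra by
$$\Psi(X)=X-\sin\theta\,(\partial-p\nu),\qquad \Psi(Y)=Y+\cos\theta\,(\partial-p\nu). \tag{3}$$
The functional $\varphi$ and the *transfer operator* $T:\mathfrak L\to\mathfrak L$ are defined by
$$\Psi(\xi)|_{\theta=0}=\varphi(\xi)\,\partial+T\xi .$$
Let $\eta(\xi)$ denote the coefficient of the generator $Y$ in $\xi$.

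**Lemma 1.** *For $0\le k\le n+1$, we have $(f_\xi y_k)(0)=\eta(T^k\xi)$. Moreover, $\eta-\eta T=p\varphi$.*

*Proof.* Use the coordinates $\theta_0$ and $(x_1,y_1,\theta_1,\dots,\theta_n)$. The second group is the state of the train with body $0$ removed. Let $\tilde f_1,\tilde f_2$ be the fields of that train. By (1), $f_1$ and $f_2$ are the expressions (3) with $\theta=\theta_0$ and with $X,Y$ replaced by $\tilde f_1,\tilde f_2$. Hence
$$f_\xi=\varphi(\xi)\,\partial/\partial\theta_0+\tilde f_{T\xi}\qquad\text{at }\theta_0=0.$$
The fields are invariant under translations, and $f_\xi y_0=\eta(\xi)$ for a train with any number of bodies, including none. The first claim follows by induction on $k$. The second follows by applying $f_\xi$ to $y_0-y_1=p\sin\theta_0$. ∎

To describe $T$, consider also the homomorphism
$$X\mapsto X+\varepsilon\theta(\partial+Y),\qquad Y\mapsto\partial+Y. \tag{4}$$
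Let $N\xi$ be the coefficient of $\varepsilon$ in the $\mathfrak L$-part of the image of $\xi$ at $\theta=0$. Then $N$ maps $\mathfrak L_{a,j}$ to $\mathfrak L_{a-1,j}$. In each $\mathfrak L_{a,j}$, we fix a basis of the lattice of integer combinations of brackets.

**Lemma 2.** *For $\xi\in\mathfrak L_{a,j}$,*
$$T\xi=q^j\xi+pq^{j-1}N\xi+\xi'+\xi''. \tag{5}$$
*Here $\xi'\in\bigoplus_{a'\le a-2}\mathfrak L_{a',j}$, and the components of $\xi''$ have length less than $a+j$ and $Y$-degrees $j-2,j-4,\dots$. If $\xi$ belongs to the lattice, then $\varphi(\xi)\in\mathbb Z$, the coordinates of $T\xi$ are polynomials in $\mathbb Z[q]$ of degree at most $j$, and those of $\xi''$ have degree at most $j-1$.*

*Proof.* The coefficients in (3) lie in the ring $\mathbb Z[q,\sin\theta,\cos\theta]$, which is closed under $\partial$, and the coefficients of $\partial$ do not involve $q$. This proves integrality.

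Now expand (3) in powers of $\theta$:
$$\Psi(X)=X+(-\theta\partial+p\theta Y)+\dots,\qquad \Psi(Y)=\partial+qY+\dots$$
Regard $q$ as an indeterminate and introduce three gradings, each additive under brackets:

| | $X$ | $Y$ | $\partial$ | $\theta$ | $q$ |
|---|---|---|---|---|---|
| length | 1 | 1 | 1 | −1 | 0 |
| $Y$-degree | 0 | 1 | 1 | −1 | 0 |
| $q$-degree | 0 | 0 | 1 | −1 | 1 |

We compare the terms of $\Psi(X)$ with the degrees $(1,0,0)$ of $X$, and those of $\Psi(Y)$ with the degrees $(1,1,1)$ of $\partial+qY$.

The term $-\theta\partial+p\theta Y$ lowers the length by one, keeps the $Y$-degree, and does not raise the $q$-degree. The omitted terms are multiples of $\theta^{2i+1}\partial$, $p\theta^{2i}X$, $p\theta^{2i+1}Y$ in $\Psi(X)$, and of $\theta^{2i}\partial$, $p\theta^{2i-1}X$, $p\theta^{2i}Y$ in $\Psi(Y)$, with $i\ge1$. Each of them lowers the $Y$-degree by $2i$ and the other two degrees by at least one. This gives the leading term $q^j\xi$ and all the degree bounds.

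The component of $T\xi$ in $\mathfrak L_{a-1,j}$ is linear in the perturbation $-\theta\partial+p\theta Y$. A multiple of $\theta\partial$ contributes nothing to it, because such a perturbation leaves the $\mathfrak L$-parts of both generators constant. We may therefore replace the perturbation by $(p/q)\,\theta(\partial+qY)$. Comparison with (4), after the substitution $Y\mapsto qY$, gives $(p/q)\,q^jN\xi$. ∎

Let $S$ be the shift of sequences, $(S\mathbf y)_k=\mathbf y_{k+1}$, and put
$$V_s=\{(\eta(T^k\xi))_{k\ge0}:\ \xi\text{ has length at most }s\}.$$
By Lemma 2, this finite-dimensional space is $S$-invariant, and only odd $\xi$ contribute to it. Let $Q_s$ be the minimal polynomial of $S$ on $V_s$. Since $\deg Q_s\le\dim V_s$ and $\dim\ker Q_s(S)=\deg Q_s$, we have $V_s=\ker Q_s(S)$.

The functions $x_0,y_0,\dots,y_{n+1}$ are local coordinates at $0$. In these coordinates, Lemma 1 identifies $L^s(0)$ with the direct sum of the $x_0$-axis and the space of the first $n+2$ terms of sequences in $V_s$. The first $\deg Q_s$ terms of such a sequence are arbitrary and determine the rest. Consequently,
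$$n_s=1+\min\{n+2,\ \deg Q_s\}. \tag{6}$$

## IV. ESTIMATES OF THE DEGREE OF NONHOLONOMY

Put $m_1(s)=s$ and $m_j(s)=\max\{s-j,0\}$ for odd $j\ge3$, and define
$$P_s(\lambda)=\prod_{j\text{ odd}}(\lambda-q^j)^{m_j(s)},\qquad \deg P_s=1+\lfloor s^2/4\rfloor .$$
Among nonzero brackets of $Y$-degree $j$ and length at most $s$, the number of letters $X$ takes at most $m_j(s)$ values. By (5), $T-q^j$ lowers this number, modulo smaller $Y$-degrees. Hence
$$P_s(T)\xi=0\ \text{ for all odd }\xi\text{ of length at most }s,\qquad\text{and }Q_s\text{ divides }P_s. \tag{7}$$

To bound $\deg Q_s$ from below, we use the rational functions
$$\Theta_\xi(t)=\sum_{k\ge0}\varphi(T^k\xi)\,t^k,\qquad \omega(t)=\frac{1-t}{1-qt},\qquad \chi(t)=\frac{1-q^2t}{1-qt}.$$

**Lemma 3.** *We have $\Theta_Y=1/(1-qt)$ and, for all $\xi\in\mathfrak L$,*
$$\Theta_{[X,\xi]}(t)=\omega(t)\,\Theta_\xi(t),\qquad \Theta_{[\xi,E_2]}(t)=\omega(t)^2\chi(t)\,\Theta_\xi(q^2t).$$

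*Proof.* The first formula follows from $TY=qY$ and $\varphi(Y)=1$.

Suppose that $B\in\mathfrak L$ satisfies $\Psi(B)=\mu B+\theta(\sigma\partial+R)+O(\theta^2)$ with $\mu,\sigma\in\mathbb R$ and $R\in\mathfrak L$. Evaluating $[\Psi(\xi),\Psi(B)]$ at $\theta=0$ gives
$$\varphi([\xi,B])=\sigma\varphi(\xi),\qquad T[\xi,B]=\mu[T\xi,B]+\varphi(\xi)R .$$
By iteration,
$$T^k[\xi,B]=\mu^k[T^k\xi,B]+\sum_{l<k}\mu^l\varphi(T^l\xi)\,T^{k-1-l}R,$$
and therefore
$$\Theta_{[\xi,B]}(t)=\bigl(\sigma+t\Theta_R(t)\bigr)\Theta_\xi(\mu t).$$

For $B=X$, we have $\mu=1$, $\sigma=-1$, $R=pY$, and $\sigma+t\Theta_R=-\omega$. This proves the second formula. It also gives
$$\Theta_{Y_m}=\frac{\omega^m}{1-qt},\qquad pt\,\Theta_{Y_m}=(1-\omega)\,\omega^m. \tag{8}$$

With $M=Y-p\cos\theta\,\nu$, two bracket computations from (3) yield
$$\Psi(Y_1)=\partial-p\nu+qY_1,\qquad \Psi(E_2)=\sin\theta\,(\partial-p\nu-pY_1)+q[M,Y_1]. \tag{9}$$
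Since $M=qY+p\theta X+O(\theta^2)$, the element $B=E_2$ has $\mu=q^2$, $\sigma=1$, and $R=p(qY_2-Y_1-Y)$. By (8),
$$1+t\Theta_R=1+(1-\omega)(q\omega^2-\omega-1)=\omega^2\bigl(1+q(1-\omega)\bigr)=\omega^2\chi .\qquad∎$$

**Theorem 1.** *Consider system (2) at $\mathbf x=0$ with $n\ge2$ and $d,\ell>0$.*

*(i) If $d=\ell$, then $n_s=\min\{n+3,s+1\}$ and $r=n+2$.*

*(ii) If $d\ne\ell$, then*
$$\min\Bigl\{n+3,\ 1+\Bigl\lfloor\frac{(s+1)(s+2)}6\Bigr\rfloor\Bigr\}\le n_s\le\min\Bigl\{n+3,\ 2+\Bigl\lfloor\frac{s^2}4\Bigr\rfloor\Bigr\}. \tag{10}$$
*In particular, $2\sqrt{n+1}\le r\le\sqrt{6(n+1)}$.*

*Proof.* Let $0\le3i<s$ and $m=s-1-3i$. Let $\xi$ be the element of length $s$ obtained by bracketing $Y_m$ with $E_2$ on the right $i$ times. By Lemma 3,
$$\Theta_\xi(t)=\frac{(1-q^{2i}t)^m}{(1-q^{2i+1}t)^{m+1}}\ \prod_{l=0}^{i-1}\frac{(1-q^{2l}t)^2(1-q^{2l+2}t)}{(1-q^{2l+1}t)^3}.$$
As $q<0$, all zeros of the numerator are positive and all zeros of the denominator are negative. There is no cancellation, so $\Theta_\xi$ has a pole of order at least $s-3i$ at $t=q^{-2i-1}$.

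The sequence $\varphi(T^k\xi)$ belongs to $V_s$, since $p\varphi=\eta-\eta T$. Hence $(\lambda-q^{2i+1})^{s-3i}$ divides $Q_s$. Taking $i=0$ gives $\deg Q_s\ge s$ for every $\rho$.

If $q=-1$, then $T+1$ lowers the length of odd elements by (5). Thus $\deg Q_s\le s$, and (i) follows from (6).

If $q\ne-1$, the numbers $q^{2i+1}$ are distinct, so
$$\deg Q_s\ge\sum_{0\le3i<s}(s-3i)=\lfloor(s+1)(s+2)/6\rfloor .$$
Together with (6) and (7), this proves (10). The upper bound in (10) gives $r^2\ge4(n+1)$. For $s=\lfloor\sqrt{6(n+1)}\rfloor\ge4$, we have
$$(s+1)(s+2)=(s+1)^2+(s+1)\ge6(n+1)+1+5=6(n+2),$$
so the lower bound gives $n_s=n+3$. ∎

The case $d=\ell$ is thus a resonance, in which all the eigenvalues $q,q^3,q^5,\dots$ coincide. It is also the case in which consecutive hitches move in bicycle correspondence, an integrable transformation of curves [9].

## V. COMPUTATION OF THE WEIGHTS

In this section $\rho\ne1$. We decide when $Q_s=P_s$ in three steps.

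**Step 1: a polynomial system.** Introduce the variables $\tau$, $z_{1,0}$, and $z_{j,a}$ for odd $j\ge1$ and $a\ge1$. We abbreviate $z_{1,a}$ to $z_a$. Let $\Delta$ be the derivation with $\Delta z_{j,a}=z_{j,a+1}$ and $\Delta\tau=0$. Put
$$h_{j,a}=\Delta^{a-1}(z_0^j)=\sum_{i_1+\dots+i_j=a-1}\frac{(a-1)!}{i_1!\cdots i_j!}\,z_{i_1}\cdots z_{i_j},$$
and consider the infinite triangular system
$$\dot\tau=u_1,\qquad \dot z_0=u_2,\qquad \dot z_{j,a}=h_{j,a}\,u_1\quad(a\ge1). \tag{11}$$
Its fields $g_1,g_2$ are derivations of the polynomial ring in these variables. Define $\Lambda_{j,a}(\xi)=(g_\xi z_{j,a})(0)$.

If $z_{j,a}$ has bidegree $(a,j)$ and $\tau$ has bidegree $(1,0)$, then $g_1$ and $g_2$ lower the bidegree by $(1,0)$ and $(0,1)$. Hence $\Lambda_{j,a}$ vanishes on every component of $\mathfrak L$ other than $\mathfrak L_{a,j}$. We also have $\Lambda_{1,0}=\eta$ and $\Lambda_{j,1}(E_j)=-j!$.

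**Lemma 4.** *Each $\Lambda_{j,a}$ is nonzero, and $\Lambda_{j,a}N=\Lambda_{j,a+1}$.*

*Proof.* Evaluation on the variables gives $[g_1,\Delta]=z_0g_2$ and $[g_2,\Delta]=0$. By the Jacobi identity, $[g_\xi,\Delta]$ is the coefficient of $\varepsilon$ in the bracket $\xi$ of the fields $g_1+\varepsilon z_0g_2$ and $g_2$.

These two fields are the restrictions of $g_1+\varepsilon\theta(\partial+g_2)$ and $\partial+g_2$ to the invariant hypersurface $\theta=z_0$. By (4), $[g_\xi,\Delta](0)=g_{N\xi}(0)$. Applying both sides to $z_{j,a}$, and using that $\Delta$ vanishes at the origin, we obtain the identity.

For $j=1$, we have $\Lambda_{1,a}(Y_a)=(-1)^a$. Now let $j\ge3$. The field $(-\mathrm{ad}_{g_1})^ig_2$ equals $\partial/\partial z_i$ plus components along the variables with first index at least 3. Its component $b_i$ along $z_{j,a}$ satisfies
$$b_0=0,\qquad b_{i+1}=\partial h_{j,a}/\partial z_i-g_1b_i .$$
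Since $\partial h_{j,a}/\partial z_i=j\binom{a-1}i\Delta^{a-1-i}(z_0^{j-1})$, we get
$$b_a=j\sum_{i=0}^{a-1}(-1)^i\binom{a-1}i\,g_1^i\Delta^i(z_0^{j-1}).$$
Two applications of the Leibniz rule give
$$g_1^i\Delta^i(z_0^{j-1})=z_0^{j-1}\sum_{i_1+\dots+i_{j-1}=i}\Bigl(\frac{i!}{i_1!\cdots i_{j-1}!}\Bigr)^2=z_0^{j-1}\,\mathbb E|W|^{2i}.$$
Here $W$ is a sum of $j-1$ independent uniform points of the complex unit circle. The last equality, a classical formula for planar random walks, is Parseval's identity. Thus
$$b_a=(-1)^{a-1}j\,z_0^{j-1}\ \mathbb E\bigl[(|W|^2-1)^{a-1}\bigr].$$

Bernoulli's inequality $(1+x)^m\ge1+mx$ holds for $x\ge-2$ and integers $m\ge0$. With $x=|W|^2-2$ and $\mathbb E|W|^2=j-1$, it shows that the last expectation is at least $1+(a-1)(j-3)>0$. Therefore $\Lambda_{j,a}(\mathrm{ad}_Y^{j-1}Y_a)\ne0$. ∎

**Step 2: eigenvectors of $T$.** Let $j\ge3$ be odd. By Lemma 2, $F_j=TE_j-q^jE_j$ lies in the $T$-invariant space $U_j$ of odd elements of length at most $j$ and $Y$-degree at most $j-2$. On odd elements of $Y$-degree at most $j-2$, the eigenvalues of $T$ are among $q,q^3,\dots,q^{j-2}$, and they differ from $q^j$. Hence
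$$v_j=E_j+(q^j-T|_{U_j})^{-1}F_j \tag{12}$$
satisfies $Tv_j=q^jv_j$. Put $c_j=-\eta(v_j)/j!$, and also $v_1=Y$ and $c_1=1$. For odd $j<s$, define
$$\gamma_{s,j}=c_j\,(pq^{j-1})^{m_j(s-1)}\prod_{i\text{ odd},\ i\ne j}(q^j-q^i)^{m_i(s-1)}. \tag{13}$$
This number vanishes if and only if $c_j=0$.

**Lemma 5.** *If $\xi$ is homogeneous of length $s\ge2$, then*
$$\eta\bigl(T^kP_{s-1}(T)\xi\bigr)=\sum_{j\text{ odd},\ j<s}\gamma_{s,j}\,q^{jk}\,\Lambda_{j,s-j}(\xi). \tag{14}$$
*Moreover, $Q_s=P_s$ if and only if $c_j\ne0$ for all odd $j<s$.*

*Proof.* Both sides of (14) vanish in even $Y$-degree. Let $\xi\in\mathfrak L_{a,j}$ with $j$ odd and $a+j=s$. The element $(T-q^j)\xi$ has length less than $s$. By (7), $P_{s-1}(T)\xi$ is therefore annihilated by $T-q^j$.

Put $m=m_j(s-1)$, so that $m=a-1$ for $j\ge3$ and $m=a$ for $j=1$. Modulo smaller $Y$-degrees, (5) gives
$$(T-q^j)^m\xi\equiv(pq^{j-1})^mN^m\xi,$$
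because brackets with still fewer letters $X$ vanish. By Lemma 4, $N^m\xi$ equals $-\Lambda_{j,a}(\xi)E_j/j!$ for $j\ge3$, and $\Lambda_{1,a}(\xi)Y$ for $j=1$. Each remaining factor $T-q^i$ of $P_{s-1}(T)$ multiplies this element by $q^j-q^i$, again modulo smaller $Y$-degrees.

Since $T-q^j$ is injective on odd elements of smaller $Y$-degree, $P_{s-1}(T)\xi$ is exactly the resulting multiple of $v_j$. Applying $\eta T^k$ gives (14).

Let $J_s$ be the set of odd $j<s$ with $c_j\ne0$. By (14) and Lemma 4, $P_{s-1}(S)$ maps $V_s$ onto the span of the sequences $(q^{jk})_k$ with $j\in J_s$. Its kernel in $V_s$ contains $V_{s-1}$ and has dimension at most $\deg P_{s-1}$. Thus
$$\deg Q_{s-1}+|J_s|\le\deg Q_s\le\deg P_{s-1}+|J_s| .$$
The number of odd $j<s$ is $\lfloor s/2\rfloor=\deg P_s-\deg P_{s-1}$, and $Q_1=P_1$. The last claim follows by induction on $s$. ∎

**Step 3: an integrality argument.** It remains to locate the zeros of $c_j$ as a function of $\rho$.

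**Theorem 2.** *Assume that $d/\ell>0$ is not an algebraic unit. Then $c_j\neq0$ for all odd $j$. For every $n\ge2$, system (2) at $\mathbf x=0$ has*
$$n_s=\min\{n+3,\ 2+\lfloor s^2/4\rfloor\}. \tag{15}$$
*Its weights are $w_1=w_2=1$ and $w_{i+2}=\lceil2\sqrt i\,\rceil$ for $1\le i\le n+1$. In particular, $r=\lceil2\sqrt{n+1}\,\rceil$.*

*Proof.* Suppose first that $\rho$ is not an algebraic integer, and let $j\ge3$ be odd. By Lemma 1,
$$(1-q^j)\,\eta(v_j)=p\,\varphi(v_j), \tag{16}$$
so it suffices to prove that $\varphi(v_j)\ne0$.

The $\partial$-part of $\Psi(E_1)$ is $\partial$. Bracketing with $\cos\theta\,\partial$ interchanges $\partial$ and $\sin\theta\,\partial$. Hence $\varphi(E_j)=1$.

Put $t=1/q$. By Lemma 2, the matrix $A=t^jT|_{U_j}$ and the vector $b=t^jF_j$ have entries in $t\mathbb Z[t]$ with respect to the lattice basis. Formula (12) reads $v_j=E_j+(I-A)^{-1}b$. Since $\varphi$ is integral, Cramer's rule gives
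$$\det(I-A)\,\varphi(v_j)\in1+t\mathbb Z[t].$$
If $\varphi(v_j)$ were zero, multiplication by a power of $q$ would produce a monic integer polynomial with the root $q=-\rho$. This contradicts our assumption. Thus all $c_j$ are nonzero, and (15) follows from Lemma 5 and (6).

In the remaining case, $1/\rho$ is not an algebraic integer. Number the bodies from the tail and reverse their headings. The constraints are unchanged and the configuration stays aligned, while $d$ and $\ell$ are interchanged. The numbers $n_s$ are therefore the same for $\rho$ and $1/\rho$, which proves (15). Taking $n$ large in (6) gives $Q_s=P_s$ for all $s$, so all $c_j$ are nonzero by Lemma 5.

Finally, $\lfloor s^2/4\rfloor\ge i$ is equivalent to $s\ge2\sqrt i$, which gives the weights. ∎

## VI. CONSTRUCTION OF THE NILPOTENT APPROXIMATION

Let $r=\lceil2\sqrt{n+1}\,\rceil$ and $\bar m=n+1-\lfloor(r-1)^2/4\rfloor$, so that $1\le\bar m\le\lfloor r/2\rfloor$. We give $\tau$ the weight 1 and $z_{j,a}$ the weight $j+a$. From system (11), we keep all variables of weight less than $r$ and $\bar m$ linear combinations $\zeta_k$ of those of weight $r$:
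$$\begin{aligned}
&\dot\tau=u_1,\qquad \dot z_0=u_2,\\
&\dot z_{j,a}=h_{j,a}\,u_1, && j\text{ odd},\ a\ge1,\ j+a<r,\\
&\dot\zeta_k=\sum_{j\text{ odd},\ j<r}\gamma_{r,j}\,q^{jk}\,h_{j,r-j}\,u_1, && 0\le k<\bar m .
\end{aligned} \tag{17}$$
This is a weighted homogeneous system of dimension $n+3$. We identify it with the nilpotent approximation by means of two known facts.

*F1)* Let $\hat f_1,\hat f_2$ be the nilpotent approximation in privileged coordinates. It satisfies the Lie algebra rank condition. For $\xi$ homogeneous of length $s$, the vector $\hat f_\xi(0)$ consists of the components of $f_\xi(0)$ of weight $s$. It vanishes if and only if $f_\xi(0)\in L^{s-1}(0)$. See [1].

*F2)* Suppose that two pairs of analytic vector fields satisfy the rank condition at the origin, and that their brackets satisfy the same linear relations there. Then a local analytic diffeomorphism fixing the origin maps the first pair to the second [10]. Its germ is unique by the Chow–Rashevskii theorem.

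**Theorem 3.** *Assume that $n\ge2$ and that $d/\ell>0$ is not an algebraic unit. Then, in suitable privileged coordinates, the nilpotent approximation of (2) at $\mathbf x=0$ is system (17).*

*If, in addition, $n+1=\lfloor r^2/4\rfloor$, that is, $n=3,5,8,11,15,\dots$, then it can be taken to be the part of (11) formed by the variables of weight at most $r$. This system does not depend on $d/\ell$.*

*Proof.* Let $\bar g_1,\bar g_2$ be the fields of (17). We show that the maps $\xi\mapsto\hat f_\xi(0)$ and $\xi\mapsto\bar g_\xi(0)$ have the same kernel. By homogeneity, it suffices to consider $\xi$ homogeneous of length $s$. Both maps are injective for $s=1$ and vanish for $s>r$.

Let $2\le s\le r$. By Theorem 2, $V_{s-1}=\ker P_{s-1}(S)$. Hence $f_\xi(0)\in L^{s-1}(0)$ if and only if the finite sequence $\eta(T^k\xi)$, $0\le k\le n+1$, satisfies the recurrence defined by $P_{s-1}$. By (14), this means that
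$$\sum_{j\text{ odd},\ j<s}\gamma_{s,j}\,q^{jk}\Lambda_{j,s-j}(\xi)=0,\qquad 0\le k<n+1-\lfloor(s-1)^2/4\rfloor. \tag{18}$$

For $s<r$, there are at least $\lfloor s/2\rfloor$ equations. The numbers $q^j$ are distinct and the $\gamma_{s,j}$ are nonzero. By the Vandermonde determinant, (18) is equivalent to the vanishing of all $\Lambda_{j,s-j}(\xi)$, that is, to $\bar g_\xi(0)=0$. For $s=r$, equations (18) are exactly $(\bar g_\xi\zeta_k)(0)=0$ for $0\le k<\bar m$. By F1, the two kernels coincide.

Both systems have dimension $n+3$, so (17) also satisfies the rank condition. By F2, a unique diffeomorphism germ maps $\hat f_i$ to $\bar g_i$. Conjugating it by the weighted dilations gives another such germ, so it commutes with them. Its components are therefore weighted homogeneous polynomials of the corresponding weights, and it defines new privileged coordinates.

If $n+1=\lfloor r^2/4\rfloor$, then $\bar m=\lfloor r/2\rfloor$ and the matrix $(\gamma_{r,j}q^{jk})$ is invertible. A linear change replaces the $\zeta_k$ by the $z_{j,r-j}$. ∎

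## VII. EXAMPLES

*Two trailers.* Let $\rho$ be as in Theorem 3. Substituting the value of $c_3$ from the Appendix and dividing $\zeta_0$ by $p^3$, we obtain from (17)
$$\dot\tau=u_1,\quad \dot z_0=u_2,\quad \dot z_1=z_0u_1,\quad \dot z_2=z_1u_1,\quad \dot\zeta=\Bigl(z_2+\frac{\rho^2(1-\rho+\rho^2)}6\,z_0^3\Bigr)u_1 .$$
Here $\bar g_{E_3}=\rho^2(1-\rho+\rho^2)\,\bar g_{Y_3}$. In terms of the parameters $\alpha,\beta,\kappa,\theta$ of [7], this factor is $3\theta-2\alpha-6\kappa$. The expressions printed there give our value after $\kappa$ is replaced by $\kappa-2\beta$. The correction does not affect the control design of [7], which allows arbitrary $\alpha,\kappa,\theta$.

*Three and five trailers.* For the same $\rho$ and $n=3$, the last equation splits into
$$\dot z_3=z_2u_1,\qquad \dot z_{3,1}=z_0^3u_1 ,$$
and $r$ is still 4. For $n=5$, one adds $\dot z_4=z_3u_1$ and $\dot z_{3,2}=3z_0^2z_1u_1$, and $r=5$.

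*Exceptional ratios.* For $n\le7$, the two bounds in (10) coincide, so (15) holds for every $d\ne\ell$. For $n=8$ and $d\neq\ell$, Lemma 5 shows that $r=6$ if and only if $c_3c_5\ne0$. By the Appendix, $c_3\ne0$, while $c_5=0$ exactly when
$$\rho^4-2\rho^3-2\rho+1=0,\qquad\text{that is,}\quad \rho+1/\rho=1+\sqrt3 .$$
At these two ratios, $\rho\approx0.435$ and $\rho\approx2.297$, estimate (10) gives $r=7$. Thus the assumption of Theorem 2 cannot be weakened to $d\ne\ell$.

*Cost of parking.* In privileged coordinates, the least value of $\int\|u\|\,dt$ needed to reach the origin is locally comparable to $\sum_i|z_i|^{1/w_i}$ [1]. For a fixed vehicle, its maximum over $\|\mathbf x\|\le\varepsilon$ is therefore of order $\varepsilon^{1/r}$ as $\varepsilon\to0$. The two ratios simulated in [7], $\rho=0.1$ and $\rho=1$, both give $\varepsilon^{1/4}$ for two trailers. For 24 trailers, they give $\varepsilon^{1/10}$ and $\varepsilon^{1/26}$, respectively.

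## VIII. CONCLUSIONS

The equality $r=n+2$ observed for two off-hooked trailers does not extend to longer trains of identical trailers unless $d=\ell$. For every other positive ratio, the degree of nonholonomy at the aligned equilibrium is of order $\sqrt n$. When $d/\ell$ is not an algebraic unit, we have found its exact value and the nilpotent approximation, to which homogeneous feedback designs can be applied. For algebraic units other than 1, Lemma 5 decides when the upper bound in (10) is attained for long trains, but we have no general formula for the weights. Trains with unequal trailers are not covered by our results.

## APPENDIX

We compute $c_3$ and the zeros of $c_5$ for $\rho\ne1$. By (12), $\varphi(v_j)$ is the value at $t=q^{-j}$ of
$$1+t\,\Theta_{F_j}(t)=(1-q^jt)\,\Theta_{E_j}(t).$$

Since $E_3=[Y,E_2]$, Lemma 3 gives $\Theta_{E_3}=\omega^2\chi/(1-q^3t)$. Together with (16), this yields
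$$\varphi(v_3)=\frac{(1+q+q^2)^2}{q(1+q)^3},\qquad c_3=-\frac{1+q+q^2}{6q(1+q)^3}\ne0 .$$

For $j=5$, put $e=\cos\theta\,X+\sin\theta\,Y$. Formula (9) can be written as
$$\Psi(E_2)=-\Psi(X)+X-p\sin\theta\,Y_1+q[M,Y_1].$$
Bracketing with $\Psi(Y)=\cos\theta\,\partial+M$ gives $\Psi(E_3)=\Psi(Y_1)+K$, where
$$K=-Y_1-p(\sin^2\theta-q\cos^2\theta)[e,Y_1]+q[M,[M,Y_1]] .$$
Two more brackets give
$$TE_5=TE_3+\bigl(K''+2[M,K']+[M',K]+[M,[M,K]]\bigr)\big|_{\theta=0}.$$
At $\theta=0$, we have $M=qY$, $M'=pX$, and $M''=2pY$. Using $[X,E_2]=[Y,Y_2]$ and $[Y,[Y,Y_2]]=[X,E_3]-[Y_1,E_2]$, we find
$$F_5=pq^3\bigl(6[X,E_3]-5[Y_1,E_2]\bigr)+5pq^2E_3+p\bigl(3pqY_3-(3+2q)Y_2-Y_1-Y\bigr).$$

At $t=q^{-5}$, we have $\omega=(q^5-1)/(q^5-q)\ne0$ and $\chi=(q^5-q^2)/(q^5-q)$. At this point, Lemma 3 gives
$$pq^3t\,\Theta_{E_3}=-\frac{\omega^2\chi}{1+q},\qquad \Theta_{[X,E_3]}=\omega\,\Theta_{E_3},\qquad \Theta_{[Y_1,E_2]}=\Bigl(\frac1q+\frac q{1+q}\Bigr)\Theta_{E_3}.$$
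Combining these formulas with (8), we obtain
$$\begin{aligned}
\varphi(v_5)&=\omega^2\Bigl[1+(1-\omega)(3pq\omega-3-2q)-\frac{\chi}{1+q}\Bigl(6\omega-\frac{5q}{1+q}\Bigr)\Bigr]\\
&=\omega^2\,\frac{q\,(q^4+2q^3+2q+1)}{(1+q)^3(1+q^2)} .
\end{aligned}$$
By (16), $c_5=0$ if and only if $\rho^4-2\rho^3-2\rho+1=0$.
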